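\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Algorithmic statistics: when a universal model is strong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In algorithmic statistics a finite set containing a string $x$ is viewed as an explanation, or model, for $x$. Universal models are blocks in an enumeration of the strings of bounded complexity; they provide optimal explanations for every $x$. Strong models are those obtained from $x$ by a short total program; they were introduced to get rid of the universal ones. A string is normal if its strong models are as good as arbitrary ones. Milovanov constructed a normal string for which no simple enumeration yields a strong minimal sufficient statistic.

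We ask when a universal model \emph{is} strong. Consider a universal model of non-negligible complexity $k$ and cardinality $2^s$, defined by a simple enumeration. We show that it can be strong for $x$ only if the minimal length of a two-part description of $x$ drops by at least about $s$ bits at complexity $k$. For a best fit model $S$ this means that all noticeably simpler models have at least about $|S|^2$ elements. For normal strings the condition is also sufficient, provided that the point $(k,s)$ lies on the drop and the simple enumeration may depend on $x$.

Under the same provisos we find the whole trade-off between the length of a total program that produces a universal model and the length of its input. A short program needs an input exponentially long in the amount by which the drop falls short of $s$. Finally, we show that normal strings with the same profile can differ widely in the total complexity of their universal models.
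\end{abstract}

\section{Introduction}

We first fix the notation and collect the known results that we use. The survey \cite{vs} contains the background.

\subsection{Plain and total complexity}

Strings are binary, $l(x)$ is the length of $x$, and logarithms are to base 2. We write $C(x)$ and $C(x\cnd y)$ for plain Kolmogorov complexity. Finite sets and other finite objects are identified with strings by computable bijections. We use the symmetry of information: $C(x,y)=C(x)+C(y\cnd x)$ up to $O(\log C(x,y))$.

The \emph{total conditional complexity} $CT(y\cnd x)$ is the minimal length of a program that halts on all inputs and outputs $y$ on input $x$. Clearly $CT(y\cnd x)\le C(y)+O(1)$.

Parameters are natural numbers, and $m,n\ge2$. Inside $O(\cdot)$ we read $\log a$ as $\log(a+2)$.

\subsection{Models, profiles and drops}

A \emph{model} for $x$ is a finite set $M\ni x$. It is a \emph{best fit} model if no model of the same or smaller complexity has fewer elements. The \emph{profile} $P_x$ consists of the pairs $(i,j)$ such that $x$ has a model with $C(M)\le i$ and $\log|M|\le j$.

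It is convenient to describe the profile by the minimal length of a two-part description,
$$
\lambda_x(i)=\min\{C(M)+\lceil\log|M|\rceil \;:\; x\in M,\ C(M)\le i\},
$$
where $\min\varnothing=\infty$. This function does not increase, and $\lambda_x(i)\ge C(x)-O(\log l(x))$. A model whose two-part length is close to $C(x)$ is a \emph{sufficient statistic}. A simplest one is a \emph{minimal sufficient statistic} (MSS).

\begin{definition}
The \emph{drop} of $x$ at level $k$, measured with width $d$, is
$$
g_x(k,d)=\lambda_x(k-d)-\lambda_x(k+d).
$$
\end{definition}

We use this quantity only when $\lambda_x(k+d)$ is finite. For negligible $d$ it is the height of the vertical segment of the boundary of $P_x$ over $k$.

\subsection{Universal models}

Let $L_m$ be the set of strings of complexity at most $m$, and let $\Omega_m=|L_m|<2^{m+1}$. From $m$ and $\Omega_m$ one can compute $L_m$. An \emph{enumerator} of $L_m$ is a program that prints every element of $L_m$ once and prints nothing else; it need not halt. We fix a \emph{standard} enumerator, computable from $m$, and call its output the \emph{standard list}.

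Let $q$ be any enumerator of $L_m$. Write $\Omega_m$ as a sum of decreasing powers of two, and cut the output of $q$ into consecutive parts of these sizes. The part of size $2^s$ is the \emph{universal model} $S^q_{m,s}$. It is defined when the binary digit of $\Omega_m$ in position $s$ is 1. For the standard enumerator we omit $q$. These models go back to \cite{gtv}; in \cite{vs} they are called standard descriptions. We need the following facts from \cite{vv}, in the form given in \cite[Theorem 8, Lemmas 9 and 21]{mil}.

\begin{theorem}[\cite{vv}]\label{univ}
For every model $M$ for a string $x$ of length $n$ there is a model $S_{m,s}\ni x$ with $m\le n+O(1)$ such that
$$
C(S_{m,s})\le C(M)+O(\log n),\qquad C(S_{m,s})+s\le C(M)+\log|M|+O(\log n).
$$
\end{theorem}

\begin{lemma}[\cite{vv}]\label{omega}
1) $C(\Omega_a)=a+O(\log a)$ and $C(\Omega_a\cnd\Omega_b)\le\max\{a-b,0\}+O(\log(a+b))$.

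2) Both $C(S^q_{m,s}\cnd\Omega_{m-s})$ and $C(\Omega_{m-s}\cnd S^q_{m,s})$ are $O(\log m+C(q))$. Hence $C(S^q_{m,s})=m-s+O(\log m+C(q))$.
\end{lemma}

\subsection{Strong models and our question}

So every string has optimal models that carry the same information as a number $\Omega_k$, which seems unrelated to the data. To exclude such explanations, Vereshchagin \cite{ver} called a model $A$ \emph{$\eps$-strong} for $x$ if $CT(A\cnd x)\le\eps$. A string $x$ is \emph{$\eps,\delta$-normal} if for every $(i,j)\in P_x$ it has an $\eps$-strong model with $C(A)\le i+\delta$ and $\log|A|\le j+\delta$.

Two examples show that this requirement can work. The strange strings of \cite{ver} have no strong MSS at all. Milovanov \cite[Theorem 13]{mil} found a normal string that has a strong MSS, but none of the form $S^q_{m,s}$ with a simple $q$; see also \cite[Section 7.6]{vs}. Strong models are accordingly described as excluding universal ones, for instance in \cite[Section 2.2]{ban}. But do they always? \emph{For which strings, and at which points of the profile, can a model be both universal and strong?} This question seems not to have been considered.

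The answer is a threshold. Let $S=S^q_{m,s}$ contain $x$, where $q$ is simple and $k=m-s$ is not negligible. If $S$ is strong, then
$$
\text{the drop of $x$ at level $k$ is at least $s$,}
$$
up to negligible terms. This holds for all strings (Corollary~\ref{profile}). Conversely, suppose that $x$ is normal, that $(k,s)$ lies on the drop, and that the drop is at least $s$. Then some simple enumerator, depending on $x$, yields a strong universal model with parameters close to $(k,s)$ (Theorem~\ref{upper}). For a best fit model we have $\lambda_x(k+d)\approx k+s$, so the condition reads $\lambda_x(k-d)\gtrsim k+2s$. That is, every noticeably simpler model must have at least about $|S|^2$ elements.

In fact we prove more. Theorems~\ref{lower} and~\ref{upper} give matching conditions for a universal model to be computable by a total program of length $a$ from an input of length about $2^r$. The first holds for all strings, the second for normal strings and points on a drop. The second relies on a description of the sets that are universal models for a simple enumerator (Theorem~\ref{which}).

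Section~\ref{conseq} gives three applications.
\begin{itemize}
\item For the string of \cite{mil}, a universal MSS with a simple enumerator has total complexity $k-O(\log k)$, the largest possible value. The bound known before was $\Omega(k)$. With half as much noise in that example, a strong universal MSS can exist.
\item An $n$-bit string has strong universal models, with simple $q$ and $m\le2n$, at no more than $\log n+3$ well separated complexity levels.
\item Below the threshold, the profile of a normal string does not in general determine the total complexity of its universal models.
\end{itemize}

\section{Universal models that are not strong}

In this section we prove the necessary condition. A total program of length about $a$ may contain $\Omega_a$. For this reason we need a version of the drop in which the simpler models are charged for this information.

\begin{definition}
Let
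\begin{align*}
\lambda^a_x(i)&=\min\{C(M,\Omega_a)+\lceil\log|M|\rceil \;:\; x\in M,\ C(M,\Omega_a)\le i\},\\
g^a_x(k,d)&=\lambda^a_x(k-d)-\lambda_x(k+d).
\end{align*}
We read $C(M,\Omega_0)$ as $C(M)$, so that $g^0_x=g_x$.
\end{definition}

\begin{theorem}\label{lower}
There is a constant $c$ with the following property. Let $S=S^q_{m,s}$ contain $x$, let $k=m-s$, and let $d\ge c(\log m+C(q))$. If $CT(S\cnd w)\le a$ for some string $w$ of length at most $2^r$, then
$$
g^a_x(k,d)+r\ge s-d.
$$
\end{theorem}

The string $w$ is arbitrary and need not be related to $x$. We start with an observation taken from the proof of \cite[Theorem 13]{mil}.

\begin{lemma}\label{late}
If a set $R\subseteq L_m$ intersects $S^q_{m,s}$, then $C(R)\ge m-s-O(\log m+C(q))$.
\end{lemma}
\begin{proof}
When $q$ has printed all of $R$, fewer than $2^{s+1}$ strings remain to be printed. So $\Omega_m$ can be found from $R$, $q$ and $s+1$ more bits. Now apply Lemma~\ref{omega}.
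\end{proof}

In \cite{mil} this is applied to a set containing the least element of $S$, built from the special form of $x$. We apply it to a small subset of a simpler model for $x$. The subset is chosen to meet every possible output of the total program that has a large intersection with that model.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $e=\log m+C(q)$. The constants in $O(\cdot)$ below do not depend on $c$, and we take $c$ large. Then $C(S)\le k+d$, so $\mu:=\lambda_x(k+d)\le m+O(e)$.

Assume that the conclusion fails. Then $x$ has a model $M$ such that $i=C(M,\Omega_a)$ and $b=\lceil\log|M|\rceil$ satisfy
\begin{equation}\label{fail}
i\le k-d,\qquad i+b+r<\mu+s-d.
\end{equation}
In particular $i,b,r\le2m$. Also $a\le k$, because $C(\Omega_a)\le i+O(1)$. So each of these numbers takes $O(\log m)$ bits.

\emph{Step 1: a model having a large intersection with $S$.}
We apply the construction of universal models to a list of sets. Given $\Omega_a,i,b$, enumerate all sets $M'$ with $C(M',\Omega_a)\le i$ and $|M'|\le2^b$. By the symmetry of information, their number $N$ is at most $2^{i-a+O(\log m)}$. Cut this list according to the binary expansion of $N$. Suppose that $M$ falls into the part of size $2^j$, and let $M^*$ be the union of the sets in that part. The part is determined by $\Omega_a$, the parameters and $\lfloor N/2^j\rfloor$. Hence
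\begin{equation}\label{star}
x\in M^*,\qquad |M^*|\le2^{b+j},\qquad C(M^*,\Omega_a)\le i-j+O(\log m).
\end{equation}

The whole list can be computed from $\Omega_a$, $\Omega_i$ and the parameters. Since $a,i\le k$, Lemma~\ref{omega} gives $C(M^*\cnd S)=O(e)$. Thus $M^*\cap S$ is a model for $x$ of complexity at most $k+O(e)\le k+d$. By the definition of $\mu$,
\begin{equation}\label{inter}
h:=\lfloor\log|M^*\cap S|\rfloor\ge\mu-k-O(e).
\end{equation}

\emph{Step 2: a family containing $S$.}
Let $p$ be a total program of length at most $a$ with $p(w)=S$. The family $\{p(w'):l(w')\le2^r\}$ contains $S$. It has fewer than $2^{2^r+1}$ members and complexity at most $a+O(\log m)$. Let $\mathcal F$ be the union of all families that obey these two bounds. Then $S\in\mathcal F$ and $\log|\mathcal F|=O(2^rm)$. By Lemma~\ref{omega}, $C(\mathcal F\cnd\Omega_a)=O(\log m)$.

\emph{Step 3: a hitting set.}
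Call a member of $\mathcal F$ \emph{large} if it contains at least $2^h$ elements of $M^*$. The set $S$ is large. Let $\theta=2^h/|M^*|$. In any collection of large sets, a fraction at least $\theta$ share a common element of $M^*$. Choosing such elements greedily, we obtain a set $R\subseteq M^*$ that meets all large sets and has at most $1+\theta^{-1}\ln|\mathcal F|$ elements. It is computable from $M^*$, $\mathcal F$ and $h$. So by \eqref{star},
$$
C(R)\le i-j+O(\log m),\qquad \log|R|\le b+j-h+r+O(\log m).
$$
By \eqref{fail} and \eqref{inter}, every element of $R$ has complexity at most
$$
i+b+r-h+O(\log m)\le k+s-d+O(e)\le m.
$$
Thus $R\subseteq L_m$, and $R$ meets $S$. Lemma~\ref{late} gives $C(R)\ge k-O(e)$. This contradicts $C(R)\le k-d+O(\log m)$.
\end{proof}

The next corollary mentions only the profile of $x$.

\begin{corollary}\label{profile}
There is a constant $c$ with the following property. Let $S=S^q_{m,s}$ contain a string $x$ of length $n$, let $k=m-s$, and let $d\ge c(\log(m+n)+C(q))$. If $CT(S\cnd w)\le a\le k-d$ and $l(w)\le2^r$, then
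$$
a+r\ge s-g_x(k,d)-d.
$$
In particular, $CT(S\cnd x)\ge\min\{k,\ s-g_x(k,d)\}-2d$.
\end{corollary}
\begin{proof}
We may assume that $\lambda_x(k-d)$ is finite. Apply Theorem~\ref{univ} to a model attaining it. We get a model $M=S_{m',s'}$ for $x$ with
$$
m'-s'\le k-d+O(\log n),\qquad m'\le\lambda_x(k-d)+O(\log n).
$$
Let $t=\max\{a,m'-s'\}$ and $d'=\lfloor d/2\rfloor$. Both $M$ and $\Omega_a$ have complexity $O(\log(m+n))$ given $\Omega_t$. Hence $C(M,\Omega_a)\le t+O(\log(m+n))\le k-d'$. Since $t+s'\le a+m'$ and $\lambda_x(k+d')\ge\lambda_x(k+d)$, we obtain
$$
g^a_x(k,d')\le g_x(k,d)+a+O(\log(m+n)).
$$
Theorem~\ref{lower} with width $d'$ gives the first claim. For the second, take $w=x$ and $r=\lceil\log n\rceil$.
\end{proof}

\begin{remark}
The obstacle does not come from the very long strings that $S$ may contain. The corollary remains true if the total program has to produce only $S\cap\{0,1\}^n$. Use this set in place of $S$ in the intersection in Step 1 and in Steps 2 and 3, and add $\log n$ to $e$.
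\end{remark}

\section{Which sets are universal models}

For the converse we must place a prescribed set at a prescribed position in an enumeration. In this section we find when a simple enumerator can do so.

Suppose that the digit of $\Omega_m$ in position $s$ is 1, and let $B\subseteq L_m$ have $2^s$ elements. The \emph{defect} of $B$ is the least $\delta\ge0$ such that $C(B)\le m-s+\delta$ and all elements of $B$ are among the last $2^{s+\delta}$ strings of the standard list.

\begin{theorem}\label{which}
1) If $B=S^q_{m,s}$, then the defect of $B$ is $O(C(q)+\log m)$.

2) If $B$ has defect $\delta$, then $B=S^q_{m,s}$ for an enumerator $q$ with $C(q)=O(\delta+\log m)$.
\end{theorem}

The first part is a form of the known fact that the distance to the end of the list hardly depends on the enumerator \cite[Section 4.3]{vs}. The difficulty in the second part is that $q$ does not know when the list is about to end, and may not withhold any string forever.

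\begin{proof}
1) The bound on $C(B)$ is in Lemma~\ref{omega}. Cut the standard list into consecutive blocks of size $2^\rho$. A complete block has complexity at most $m-\rho+O(\log m)$. By Lemma~\ref{late}, for a suitable $\rho=s+O(C(q)+\log m)$ no complete block meets $B$. So $B$ lies among the last $2^\rho$ strings.

2) Let $N$ be $\Omega_m$ rounded down to a multiple of $2^s$. We must print $B$ at positions $N-2^s+1,\dots,N$.

The position of any element of $B$ in the standard list differs from $\Omega_m$ by less than $2^{s+\delta}$. Hence $C(N\cnd B)=O(\delta+\log m)$. Also $C(N)\ge m-s-O(\log m)$, since $N$ and $s$ more bits determine $\Omega_m$. By the symmetry of information, some program $f$ of length $O(\delta+\log m)$ maps $N$ to $B$.

Let $\tau=s+\delta+1$. The enumerator $q$ contains $m,s,\delta,f$ and the residue $N\bmod 2^\tau$, which takes $\delta+1$ bits. It simulates the standard enumerator. When it has \emph{seen} $t$ strings, its \emph{guess} is the unique $N'\equiv N\pmod{2^\tau}$ with
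$$
N'+2^s-2^\tau\le t<N'+2^s.
$$
A \emph{phase} is a maximal period during which the guess stays the same. Since $N\le\Omega_m<N+2^s$, the guess in the last phase is $N$. In each phase $q$ follows these rules until the phase ends.

\begin{enumerate}
\item It prints all strings seen and not yet printed. The total number of printed strings becomes $t_0=\max\{0,N'+2^s-2^\tau\}$.
\item It runs $f(N')$ in parallel with the simulation. It prints nothing until $t\ge N'$ and $f(N')$ has returned a set $B'$ of $2^s$ strings, all seen and not yet printed.
\item It prints seen strings outside $B'$ until $N'-2^s$ strings have been printed in total. It then prints $B'$, then the other seen strings, and then each new string as it is seen.
\end{enumerate}

Rule 3 can be carried out. Indeed, at that moment $2^s\le t<N'+2^s$, so $N'$ is a positive multiple of $2^s$. Hence $t_0\le N'-2^s$. Moreover, $t-2^s\ge N'-2^s$ of the seen strings lie outside $B'$.

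The elements of $B$ have positions greater than $\Omega_m-2^{s+\delta}\ge N+2^s-2^\tau$ in the standard list. So in the last phase none of them has been printed after rule 1, and the wait in rule 2 ends with $B'=B$. Therefore $q$ prints all of $L_m$, with $B$ at the required positions.
\end{proof}

\section{Universal models that are strong}

In this section we prove the converse of Theorem~\ref{lower} for normal strings.

\begin{theorem}\label{upper}
There is a constant $c$ with the following property. Let $x$ be an $\eps,\eps$-normal string of length $n$, and let $\Delta=c(\eps+\log n)$. Let $k,s,d,a,r\le n$ satisfy $d\ge\Delta$, $a\le k-d$ and
\begin{equation}\label{ondrop}
\lambda_x(k+d)\le k+s\le\lambda_x(k-d)-\Delta.
\end{equation}
Assume that
\begin{equation}\label{crit}
g^a_x(k,d)+r\ge s-d.
\end{equation}
Then there are a universal model $S=S^q_{m,\sigma}$ for $x$ and a string $w$ of length $O(n2^r)$, empty if $r=0$, such that
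$$
m=k+s+O(\Delta),\quad \sigma=s+O(d),\quad C(q)=O(d),\quad CT(S\cnd xw)\le a+\Delta.
$$
\end{theorem}

For $a=r=0$ we get a $\Delta$-strong universal model. Condition \eqref{crit} is the conclusion of Theorem~\ref{lower}. So the two theorems match, up to a constant factor in the width and $O(d)$ changes in the other parameters.

Condition \eqref{ondrop} is what we meant by saying that $(k,s)$ \emph{lies on the drop}. Up to the margins, it is needed for any universal model with these parameters to contain $x$. Indeed, in the setting of Theorem~\ref{lower} the model $S$ itself shows that $\lambda_x(k+d)\le m+d$. A model of two-part length below $m-O(\log m)$ is a subset of $L_m$, so Lemma~\ref{late} gives $\lambda_x(k-d)\ge m-O(\log m)$.

The proof uses a standard property of the numbers $\Omega_a$ (cf.\ \cite[Section 4.2]{vs}).

\begin{lemma}[Proved in Appendix]\label{count}
Let a program $u$ enumerate a set $W$ with $|W|<2^{\ell+1}$, and let $a\le\ell$. Then $\lfloor|W|/2^{\ell-a}\rfloor$ has complexity $O(\log\ell+C(u))$ given $\Omega_a$.
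\end{lemma}

The plan is to take a strong model, pad it, and delete the elements that are far from the end of the standard list. Theorem~\ref{which} then applies. With $a$ bits the total program can recognize the elements that come earliest. The remaining ones are listed in $w$, and the main point is that they are few.

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $e=\eps+\lceil\log n\rceil$. We choose a large integer constant $c_1$, and then $c$ much larger than $c_1$. The constants in $O(\cdot)$ depend on neither. Put
\begin{gather*}
\mu=\lambda_x(k+d),\qquad h=\max\{0,\mu-k-2d\},\qquad s'=\max\{0,s-2d\},\\
m=k+s+c_1e,\qquad \rho=s+d+2c_1e.
\end{gather*}
All these numbers are $O(n)$. Note that $m-\rho=k-d-c_1e$, and that $h\le s'$ by \eqref{ondrop}.

If the $(m+1)$-digit number $\Omega_m$ has $u$ consecutive zeros, then its complexity is at most $m-u+O(\log n)$. So $u=O(\log n)$ by Lemma~\ref{omega}. As $m-s'\ge c_1e$, there is a position $\sigma$ with $s'\le\sigma\le s'+O(\log n)$ in which $\Omega_m$ has the digit 1.

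\emph{Step 1: a partition.}
Let $\mu=i+b$, where $(i,b)\in P_x$ and $i\le k+d$. By normality there is a total program $p$ of length at most $\eps$ such that $A=p(x)$ is a model for $x$ with $C(A)\le i+\eps$ and $\log|A|\le b+\eps$.

Following \cite{ver} and \cite[Lemma 19]{mil}, call two $n$-bit strings equivalent if they are equal, or if $p$ maps them to the same set and this set contains both. Cut each class, in lexicographic order, into pieces of size $2^h$ (the last may be smaller). Call the pieces \emph{cells}. The partition into cells has complexity $O(e)$.

The class of $x$ is a subset of $A$ computable from $A,p,n$. So the cell $X$ containing $x$ has complexity at most $\max\{i,\mu-h\}+O(e)$. Both $i$ and $\mu-h$ are at most $\min\{\mu,k+2d\}\le k+s-s'$. Therefore
\begin{equation}\label{cell}
C(X)+\sigma\le m-c_1e+O(e).
\end{equation}
Since $|X|\le2^h\le2^\sigma$, it follows that $X\subseteq L_m$.

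\emph{Step 2: late, early and old strings.}
Cut the standard list of $L_m$ into blocks of size $2^\rho$. Call the strings in complete blocks \emph{early}, and the other strings of $L_m$ \emph{late}. A complete block has complexity at most $m-\rho+O(\log n)\le k-d$. Its two-part length is at most $m+O(\log n)<k+s+\Delta$. By \eqref{ondrop} it cannot contain $x$. So $x$ is late.

Let $\rho'=\max\{\rho,m-a\}$ and $J=\lfloor\Omega_m/2^{\rho'}\rfloor$. Call the first $J2^{\rho'}$ strings of the list \emph{old}. They fill whole blocks, so they are early. The number $J$ has at most $a+1$ bits, and $C(J\cnd\Omega_a)=O(\log n)$ by Lemma~\ref{count}.

\emph{Step 3: padding.}
Let $\ell$ be the maximal length of an old string, or $0$ if there is none. For a cell $Y$ with least element $y$, let
$$
\widehat Y=Y\cup\{yv0^\ell: v\in\{0,1\}^{\sigma+1}\}.
$$
The added \emph{padding strings} are too long to be old. The sets $\widehat Y$ are pairwise disjoint, and each has fewer than $2^{\sigma+2}$ elements.

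Given $X$, run the standard enumerator until all elements of $X$ appear. As $x$ is late, all complete blocks have been printed by then. Thus the set of early strings, the set of old strings and $\widehat X$ have complexity $O(\log n)$ given $X$. Together with \eqref{cell} this shows that $\widehat X\subseteq L_m$.

\emph{Step 4: there are few exceptions.}
Let $Z$ consist of the strings of $\widehat X$ that are early but not old. Let $j=\min\{h,r\}$. We claim that $|Z|<2^j$.

Suppose that $|Z|\ge2^j$. Then some early string is not old, so $\rho'=m-a>\rho$. Fewer than $2^{m-a-\rho}$ complete blocks follow the old strings. Knowing $J$ and the partition, read these blocks one at a time as they appear. Call a cell $Y$ \emph{marked} once the blocks read so far contain at least $2^j$ strings of $\widehat Y$. After each block, split the newly marked cells into groups of $2^{\rho-j}$ cells, the last possibly smaller, and output the union of each group.

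At most $2^{m-a-j}$ cells are ever marked, so there are at most $2^{m-a-\rho}$ full groups. There is at most one smaller group per block. Hence at most $2^{m-a-\rho+1}$ sets are output. The cell $X$ gets marked, so one of these sets, $M$, contains $x$. We can compute $M$ from $\Omega_a$, its ordinal number and $O(e)$ more bits. Consequently both $C(M)$ and $C(M,\Omega_a)$ are at most $m-\rho+O(e)\le k-d$. Also $\log|M|\le\rho-j+h$. This gives
$$
\max\{\lambda_x(k-d),\ \lambda^a_x(k-d)\}\le m+h-j+O(e)<k+s+h-j+\Delta.
$$
If $j=h$, this contradicts \eqref{ondrop}. Otherwise $j=r<h=\mu-k-2d$, and we get
$$
\lambda^a_x(k-d)<\mu+s-r-2d+\Delta\le\mu+s-r-d.
$$
This contradicts \eqref{crit}. The claim is proved.

\emph{Step 5: the model.}
The late strings of $\widehat X$ are those that are neither old nor in $Z$. Since $|Z|<2^h\le2^\sigma$, at least $2^\sigma$ padding strings are late. Let $B$ consist of all late strings of $X$ and enough lexicographically first late padding strings to make $|B|=2^\sigma$. Then $x\in B$.

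By Step 3, $C(B\cnd X)=O(\log n)$. So $C(B)\le m-\sigma$ by \eqref{cell}. The set $B$ lies among the last $2^\rho$ strings of the standard list, and $\rho-\sigma\le5d$. Thus its defect is at most $5d$. By Theorem~\ref{which}, $B=S^q_{m,\sigma}$ for some $q$ with $C(q)=O(d)$.

Let $w$ list the ordinal numbers in $\widehat X$ of the elements of $Z$, with $\sigma+2$ bits for each. As $|Z|<2^r$, the string $w$ has length $O(n2^r)$ and is empty for $r=0$.

Consider the program that contains $J$, $p$ and the parameters. It first lists the old strings, which takes finite time. From the first $n$ bits of its input it finds $X$ and $\widehat X$. From the rest it reads $Z$, and then it outputs $B$. If the input is malformed, or too few padding strings remain, it outputs the empty set. This program is total, and its length is $a+O(e)\le a+\Delta$.
\end{proof}

\begin{remark}
Normality was used only to obtain the single model $A$ in Step 1. So the theorem holds for every string that has an $\eps$-strong model with those parameters. For best fit models an assumption of this kind is unavoidable, since the conclusion itself provides a strong model with nearly these parameters.
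\end{remark}

\section{Consequences and examples}\label{conseq}

We begin with the string from \cite{mil}.

\begin{example}
The string $x$ of \cite[Theorem 13]{mil} has length $4k$. With accuracy $O(\log k)$, its function $\lambda_x$ equals $4k$ to the left of $k$ and $3k$ to the right. So the drop is $k$, while an MSS has log-cardinality $2k$.

Let $S=S^q_{m,\sigma}$ contain $x$, where $C(q)$, $|m-3k|$ and $|\sigma-2k|$ are at most $\delta$, and $\delta\ge\log k$. Corollary~\ref{profile} gives $CT(S\cnd x)\ge k-O(\delta)$. As $C(S)=k+O(\delta)$, the data are of no help to a total program. Moreover, a total program of length $k/2$ can produce $S$ only from an input of length at least $2^{k/2-O(\delta)}$.
\end{example}

A normal string has strong best fit models at all complexity levels. Strong universal models are much rarer.

\begin{corollary}\label{levels}
There is a constant $c$ with the following property. Let $S^{q_j}_{m_j,s_j}$, $j=1,\dots,L$, be $\eps$-strong models for a string $x$ of length $n$, with $C(q_j)\le\eps$ and $m_j\le2n$. Assume that the numbers $k_j=m_j-s_j$ satisfy $k_j-k_{j-1}\ge c(\eps+\log n)$. Then $L\le\log n+3$.
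\end{corollary}
\begin{proof}
Let $L\ge2$. Take for $d$ a large constant multiple of $\eps+\lceil\log n\rceil$, and choose $c$ so that $k_j-k_{j-1}\ge4d$. Put $v_j=\lambda_x(k_j+d)-k_j+d$. The $j$th model shows that $v_j\le s_j+2d$. Lemma~\ref{late} with $R=\{x\}$ gives $C(x)\ge k_j-O(\eps+\log n)$, so $v_j\ge1$.

For $j\ge2$, Corollary~\ref{profile} gives $g_x(k_j,d)\ge s_j-2d$. Since $\lambda_x(k_{j-1}+d)\ge\lambda_x(k_j-d)$, we get
$$
v_{j-1}\ge v_j+(s_j-2d)+(k_j-k_{j-1})\ge2v_j.
$$
Finally $4d\le k_2\le2n$, so $2^{L-1}\le v_1\le s_1+2d\le3n$.
\end{proof}

Now consider strings of length $n=k+\gamma+s$ whose profile is close to
$$
P(k,\gamma,s)=\{(i,j): i+j\ge n\}\cup\{(i,j): i\ge k,\ i+j\ge k+s\}.
$$
They have a single drop, of height $\gamma$ at level $k$, and $s$ bits of noise. The string of \cite{mil} has $\gamma=k$ and $s=2k$. By Corollary~\ref{profile}, a universal MSS with a simple enumerator has total complexity between about $\min\{k,s-\gamma\}$ and $k$. Our last theorem gives examples with a strong universal MSS when $s\le\gamma$. It also shows that when $s$ noticeably exceeds $\gamma$, every value from $s-\gamma$ to $k$ occurs as the optimum. So Corollary~\ref{profile} is tight for these profiles, and $g^a_x$ cannot be replaced by a function of the profile in Theorems~\ref{lower} and~\ref{upper}.

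\begin{theorem}[Proved in Appendix]\label{examples}
There is a constant $c$ with the following property. Let $n=k+\gamma+s$, where $k,\gamma,s\ge c\log n$. Assume that either $s\le\gamma$ and $t=0$, or $0<s-\gamma\le t\le k$. Then there is an $O(\log n),O(\log n)$-normal string $x$ of length $n$ such that each of $P_x$ and $P(k,\gamma,s)$ lies in the $O(\log n)$-neighborhood of the other, and:

1) Some model $S=S^q_{m,\sigma}$ for $x$ has $CT(S\cnd x)\le t+O(\log n)$, where $C(q)$, $|m-k-s|$ and $|\sigma-s|$ are $O(\log n)$.

2) Let $\log n\le\delta\le(s-\gamma)/c$. If $S=S^q_{m,\sigma}$ is a model for $x$, and $C(q)$, $|m-k-s|$ and $|\sigma-s|$ are at most $\delta$, then $CT(S\cnd x)\ge t-O(\delta)$.
\end{theorem}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{count}]
Let $J=\lfloor|W|/2^{\ell-a}\rfloor<2^{a+1}$. The number of steps that $u$ needs to print $J2^{\ell-a}$ elements has complexity at most $a'=a+O(\log\ell+C(u))$. From $\Omega_{a'}$ we compute the largest number $T$ of complexity at most $a'$. After $T$ steps, $u$ has printed at least $J2^{\ell-a}$ and at most $|W|$ elements. This count determines $J$. It remains to note that $C(\Omega_{a'}\cnd\Omega_a)=O(\log\ell+C(u))$ by Lemma~\ref{omega}.
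\end{proof}

\begin{proof}[Proof of Theorem~\ref{examples}]
As in Shen's construction of non-stochastic strings \cite{shen}, we take the first object not covered by forbidden sets. We use two kinds of such sets. Let $a_0=t-\max\{0,s-\gamma\}$. Then $0\le a_0\le t$ and $n+t-a_0\ge k+2s$. A nonempty set $M$ is \emph{bad of the first kind} if
$$
C(M)\le k,\qquad C(M)+\lceil\log|M|\rceil\le n-c_1\log n.
$$
It is \emph{bad of the second kind} if
$$
C(M,\Omega_t)\le k,\qquad C(M,\Omega_t)+\lceil\log|M|\rceil\le n+t-a_0-c_1\log n.
$$
For $i\le k$ there are at most $2^i$ sets with $C(M)=i$, and at most $2^{i-t+O(\log n)}$ sets with $C(M,\Omega_t)=i$. So we can fix the constant $c_1$ in such a way that the bad sets of the two kinds cover at most $2^{n-4}$ and $2^{n-a_0-4}$ strings, respectively.

\emph{The string.}
A \emph{row} is a set $\{yz:z\in\{0,1\}^s\}$ with $l(y)=k+\gamma$. Rows are ordered by $y$. A row is bad of a given kind if the bad sets of that kind cover at least a quarter of it. The numbers of such rows are at most $2^{k+\gamma-2}$ and $2^{k+\gamma-a_0-2}$. Let $A$ be the first row that is not bad, and let $y$ be its prefix. Less than half of $A$ is covered. So we can choose $x=yz\in A$ outside all bad sets, with $C(z\cnd y)\ge s-1$. By this choice,
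\begin{equation}\label{avoid}
\lambda_x(k)>n-c_1\log n,\qquad \lambda^t_x(k)>k+2s-c_1\log n.
\end{equation}

All bad sets can be found from $\Omega_k$ and $O(\log n)$ bits, so $C(A)\le k+O(\log n)$. On the other hand $C(A)>k$, since otherwise $A$ would be a bad set of the first kind. Hence $C(y)=k+O(\log n)$ and $C(x)=k+s+O(\log n)$. Together with \eqref{avoid}, this puts $P_x$ in the $O(\log n)$-neighborhood of $P(k,\gamma,s)$.

For the opposite inclusion, consider the set of all $n$-bit strings sharing a prefix with $x$. Take the prefix of length $i$ if $i<k$, and of length $i+\gamma$ if $k\le i\le k+s$. This model has complexity at most $i+O(\log n)$. Its log-cardinality is $n-i$ in the first case and $k+s-i$ in the second. All these models are $O(\log n)$-strong. So $x$ has the required profile and is normal.

\emph{Proof of 1).}
Let $d$ be a large constant multiple of $\lceil\log n\rceil$, and let $c$ be much larger than that constant. Put $s_1=\lambda_x(k+d)-k$. Then $s_1=s+O(\log n)$, with a constant that does not depend on the choice of $d$. By \eqref{avoid} and $\gamma\ge c\log n$, the pair $(k,s_1)$ satisfies \eqref{ondrop}, and $g^t_x(k,d)\ge s_1-d$.

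If $t\le k-d$, apply Theorem~\ref{upper} with $a=t$ and $r=0$. Otherwise apply it with $a=0$ and $r=s_1$, and use $CT(S\cnd x)\le C(S)+O(1)\le t+O(\log n)$.

\emph{Proof of 2).}
Here $s>\gamma$. The bad rows of the first kind are enumerated by a program of complexity $O(\log n)$. By Lemma~\ref{count}, from $\Omega_{a_0}$ and $O(\log n)$ bits we can list all but fewer than $2^{k+\gamma-a_0}$ of them. Every row preceding $A$ is bad. So $A$ is among the first $2^{k+\gamma-a_0+1}$ rows that are not listed. Let $M$ be the union of these rows. Then $x\in M$ and
$$
\log|M|\le n-a_0+1,\qquad C(M\cnd\Omega_{a_0})=O(\log n).
$$

Let $a=\max\{a_0,CT(S\cnd x)\}$. We claim that $a\ge t-O(\delta)$. We may assume $a\le t$, and then $C(M,\Omega_a)\le a+O(\log n)$. Choose a width $d=O(\delta)$ for which Theorem~\ref{lower} applies to $S$. If $C(M,\Omega_a)>m-\sigma-d$, then $a\ge k-O(\delta)$ and the claim follows. Otherwise apply Theorem~\ref{lower} with $w=x$. Since $\lambda_x\ge k+s-O(\log n)$ everywhere, it gives
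$$
(a+n-a_0)-(k+s)\ge s-O(\delta).
$$
That is, $a\ge a_0+s-\gamma-O(\delta)=t-O(\delta)$, as claimed.

Finally, $a_0=t-(s-\gamma)\le t-c\delta$. For large $c$ the claim forces $a>a_0$, so $a=CT(S\cnd x)$.
\end{proof}

\end{document}
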